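# How far can the Pontryagin maximum principle for $\mathrm L^1_\square$–local solutions be improved?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayen, Bouali and Bourdin derived a hybrid maximum principle from a Pontryagin maximum principle for $\mathrm L^1_\square$–local solutions. These are the processes that become locally optimal once the control is frozen on a suitable set of arbitrarily small measure. For two classes of extremals, we show that this principle can be strengthened by one condition and no more: nonnegativity of a quadratic form is both necessary and sufficient for $\mathrm L^1_\square$–local optimality. The first class allows any compact control set and requires a second-order expansion of the maximized Hamiltonian at almost every time, with a localization condition when the maximizer is not unique. The second consists of single-input extremals with arbitrary switching structure whose singular part is interior and satisfies the strict Kelley condition. We assume $\mathrm C^2$ data (smooth vector fields for the second class), a polyhedral endpoint set, and two endpoint hypotheses that hold automatically for a fixed initial and a free terminal state. We deduce a second-order condition for spatially heterogeneous dynamics. We also construct an $\mathrm L^1_\square$–local solution that can be improved by arbitrarily small perturbations inside every time interval.

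**Key words.** Optimal control, hybrid maximum principle, second-order conditions.

**MSC codes.** 34A38, 49K15.

## 1. Introduction

### 1.1. General context

Second-order theory complements the Pontryagin Maximum Principle (in short, PMP) with a quadratic form. Its nonnegativity is necessary for local optimality, and a strict version is sufficient. This scheme has been carried out for broken extremals [18], bang-bang extremals [3], bang-singular extremals [6] and, recently, concatenations of finitely many regular arcs [1]. General control constraints are treated in [9, 11, 14, 17], and the Hessian of a smooth maximized Hamiltonian is used in [10].

For the usual notions of local solution, strictness cannot be dispensed with. When the final time is conjugate, for example, optimality depends on terms of higher order.

### 1.2. The $\mathrm L^1_\square$–local solutions of Bayen, Bouali and Bourdin

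The paper [7] studies dynamics that change from one region of the state space to another. Its authors show that the augmentation technique of [12] may turn a global solution into a process that is not $\mathrm L^1$–locally optimal. Under transverse crossings, however, this process is $\mathrm L^1_\square$–locally optimal [7, Proposition 3.1]. This is enough for a PMP [7, Theorem 2.1], and a Hybrid Maximum Principle (in short, HMP) follows.

All the information that this method uses thus passes through $\mathrm L^1_\square$–local optimality. We ask how much more than the PMP this property contains.

### 1.3. Framework and contributions of the present work

We answer the question for *Alexandrov extremals* and *Kelley extremals* (Definitions 2.2 and 2.3), under the standing assumptions of Section 2.1 and the endpoint hypotheses (R) and (N) of Section 2.2.

- Such an extremal is an $\mathrm L^1_\square$–local solution **if and only if** a nonstrict Jacobi condition (J) holds (Theorems 2.1 and 2.2). Hence (J) can be added to [7, Theorem 2.1], and no independent condition of any order can be added after it.
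- For a prescribed initial state and a finite control set with an almost everywhere unique maximizer, the PMP itself is sufficient (Corollary 2.1). There it cannot be improved at all.
- In the Alexandrov case, the characterization extends to the augmented hybrid problem (Corollary 3.1).
- The frozen set may have to meet every time interval, even for polynomial data, a convex control set and a continuous control (Proposition 3.1).

The closest precedent we know for the sufficiency is classical. For a regular problem of the calculus of variations, Jacobi's necessary condition on $[0,T]$ gives weak local optimality on shorter intervals. Proposition 3.1 shows that shortening the interval does not work in our generality. For Alexandrov extremals we freeze the control on a fine periodic grid instead. As in one-dimensional homogenization, this multiplies the Legendre term by a factor larger than one, which supplies the missing strictness. For Kelley extremals we combine the Goh transformation [2, 6, 15] and Legendre forms [16] with the removal of finitely many small intervals. To our knowledge, neither characterization has appeared before.

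### 1.4. Organization of the paper

Section 2 states the characterizations. Section 3 contains the hybrid application and the counterexample. Theorems 2.1 and 2.2 are proved in Appendices A and B.

## 2. Preliminaries and characterization of $\mathrm L^1_\square$–local solutions

We write $\mu$ for the Lebesgue measure, $\|\cdot\|_{\mathrm C}$ for the uniform norm, and $B[v]^2:=\langle Bv,v\rangle$ for a symmetric matrix $B$.

### 2.1. A classical optimal control problem and its extremals

Consider the problem

$$
(\mathrm P)\qquad\begin{array}{ll}\text{minimize}&\phi(x(0),x(T)),\\ \text{subject to}&\dot x(t)=f(x(t),u(t)),\quad u(t)\in\mathrm U,\quad\text{a.e. }t\in[0,T],\\ &g(x(0),x(T))\in\mathrm S,\end{array}
$$

with $x$ absolutely continuous in $\mathbb R^n$ and $u$ measurable. **Throughout, $f,\phi,g$ are of class $\mathrm C^2$, the set $\mathrm U\subset\mathbb R^m$ is compact, and $\mathrm S\subset\mathbb R^\ell$ is a convex polyhedron.** Parameters are treated as constant states. We write $e:=(x(0),x(T))$. The initial state is *prescribed* if $g(e)=(x(0),g_1(e))$ and $\mathrm S=\{x_0\}\times\mathrm S_1$.

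**Definition 2.1** ([7]). An admissible pair $(x^*,u^*)$ is an *$\mathrm L^1_A$–local solution*, for a measurable $A\subset[0,T]$, if there is $\eta>0$ such that $\phi(e)\ge\phi(e^*)$ for all admissible pairs with

$$
\|x-x^*\|_{\mathrm C}+\|u-u^*\|_{\mathrm L^1}\le\eta,\qquad u=u^*\ \text{a.e. outside }A.\tag{2.1}
$$

It is an *$\mathrm L^1_\square$–local solution* if this holds for each member of a family $(A_\varepsilon)$ that increases as $\varepsilon\downarrow0$ and satisfies $\mu(A_\varepsilon)\to T$.

It suffices to find sets $A$ of measure arbitrarily close to $T$. Indeed, one can then take a sequence whose complements have summable measures and intersect its tails.

For $z=(x,p)\in\mathbb R^{2n}$, set
$$H(z,\omega):=\langle p,f(x,\omega)\rangle,\qquad M(z):=\max_{\omega\in\mathrm U}H(z,\omega).$$
An *extremal* is an admissible pair $(x^*,u^*)$, together with a nontrivial pair $(p,p^0)$, $p^0\ge0$, and a vector $\xi$ normal to $\mathrm S$ at $g(e^*)$, such that

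$$
-\dot p=\nabla_xH(z^*,u^*),\qquad H(z^*,u^*)=M(z^*)\quad\text{a.e.},\qquad (p(0),-p(T))=\nabla L(e^*).
$$

Here $z^*:=(x^*,p)$ and $L:=p^0\phi+\langle\xi,g\rangle$. By [7, Theorem 2.1], every $\mathrm L^1_\square$–local solution with $Dg(e^*)$ surjective admits such multipliers.

**Definition 2.2.** A point $z\in\mathbb R^{2n}$ is an *Alexandrov point* if:

1. $M$ has a second-order Taylor expansion at $z$, with Hessian denoted by $\nabla^2M(z)$;
2. for each maximizer $\omega_0$ of $H(z,\cdot)$ over $\mathrm U$ and each $r>0$,
$$\max\{H(z+\zeta,\omega):\omega\in\mathrm U,\ |\omega-\omega_0|\le r\}=M(z+\zeta)+o(|\zeta|^2).$$

An *Alexandrov extremal* is an extremal such that $z^*(t)$ is an Alexandrov point for almost every $t$.

Item 2 is automatic when the maximizer is unique. No continuity or switching structure is required of $u^*$. The next statement, a consequence of known theorems, shows that the class is large.

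**Proposition 2.1.** *Almost every point of $\mathbb R^{2n}$ is an Alexandrov point. If $\nabla_xf$ is bounded on $\mathbb R^n\times\mathrm U$, then almost every point is the initial value of a solution to the Hamiltonian system and the maximization condition that passes through Alexandrov points at almost every time.*

*Proof.* Let $M_B$ be the maximum of $H$ over $\mathrm U\cap B$, where $B$ is a closed rational ball meeting $\mathrm U$. The functions $M$ and $M_B$ are locally semiconvex. By Alexandrov's theorem [13], they have second-order expansions almost everywhere. At a density point of $\{M=M_B\}$, the expansion of $M-M_B$ vanishes if it exists. There are countably many balls, so the first claim follows.

The field $(\nabla_pM,-\nabla_xM)$ is locally BV and divergence free, with at most linear growth. By [4, 5], such a field has a flow of integral curves, defined almost everywhere, under which preimages of null sets are null. By Fubini's theorem, almost every flow line lies at Alexandrov points at almost every time. At such points, $\nabla M=\nabla_zH(\cdot,\omega)$ for every maximizer $\omega$. A measurable selection of maximizers gives the control. ∎

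### 2.2. The Jacobi condition and the main theorem

Fix an Alexandrov extremal. The function $M-H(\cdot,u^*(t))$ is nonnegative and vanishes at $z^*(t)$. Therefore, for almost every $t$,

$$
M(z^*+\zeta)-H(z^*+\zeta,u^*)=\tfrac12W(t)[\zeta]^2+o(|\zeta|^2),\tag{2.2}
$$

where $W:=\nabla^2M(z^*)-\nabla_z^2H(z^*,u^*)$. This matrix is measurable and positive semidefinite. It need not be integrable.

A *variation* is a pair $V=(y,\zeta)$ such that $\zeta:[0,T]\to\mathbb R^{2n}$ is measurable, $W\zeta$ and $W[\zeta]^2$ are integrable, and
$$\dot y=\nabla_xf(x^*,u^*)y+b,\qquad\text{where }(c,b):=W\zeta\in\mathbb R^n\times\mathbb R^n.$$
Variations form a vector space $\mathcal V$. We set $\Gamma V:=Dg(e^*)(y(0),y(T))$ and

$$
Q(V):=\nabla^2L(e^*)[(y(0),y(T))]^2+\int_0^T\Big(W[\zeta]^2-2\langle c,y\rangle-\nabla_x^2H(z^*,u^*)[y]^2\Big)dt.\tag{2.3}
$$

Let $\mathcal C$ be the polyhedral cone of vectors that are tangent to $\mathrm S$ at $g(e^*)$ and orthogonal to $\xi$. A variation is *critical* if $\Gamma V\in\mathcal C$. The Jacobi condition is:

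**(J)** $Q(V)\ge0$ for every critical variation $V$.

The two endpoint hypotheses are:

**(R)** $\Gamma(\mathcal V)-\mathcal C=\mathbb R^\ell$.

**(N)** $Q(y,0)>0$ for every critical variation of the form $(y,0)$ with $y\neq0$.

Hypothesis (R) is the controllability assumption customary in Jacobi theory. Hypothesis (N) concerns only variations that leave the control unchanged, and it is vacuous when the initial state is prescribed. Both hold when the only endpoint constraint is $x(0)=x_0$.

**Theorem 2.1.** *Consider an Alexandrov extremal.*

*(i) Assume* (N) *and* (J). *For every $\varepsilon>0$ there exist a measurable set $A$ with $\mu(A)>T-\varepsilon$ and constants $\kappa,\eta>0$ such that*
$$\phi(e)\ge\phi(e^*)+\kappa\|x-x^*\|_{\mathrm C}^2$$
*for all admissible pairs satisfying* (2.1).

*(ii) Assume* (R). *If $(x^*,u^*)$ is an $\mathrm L^1_\square$–local solution, then* (J) *holds.*

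*Hence, under* (R) *and* (N), *$\mathrm L^1_\square$–local optimality is equivalent to* (J).

*Proof.* See Appendix A. ∎

**Corollary 2.1.** *Let the initial state be prescribed. Every Alexandrov extremal with $\nabla^2_pM(z^*(t))=0$ almost everywhere is an $\mathrm L^1_\square$–local solution. This covers every extremal with an almost everywhere unique maximizer if $\mathrm U$ is finite, or if $\mathrm U$ is a polytope and $f$ is affine in $u$.*

*Proof.* Since $H$ is linear in $p$, the $(p,p)$ block of $W$ vanishes. As $W\ge0$, so do its last $n$ rows. Thus $b=0$, every critical variation has $y=0$, and (J) holds. In the two particular cases, $M=H(\cdot,u^*(t))$ near $z^*(t)$. ∎

### 2.3. Singular extremals

Along a singular arc, $M$ is in general not differentiable, so a separate statement is needed. Let $f=f_0+uf_1$ with $f_0,f_1$ of class $\mathrm C^\infty$, and let $\mathrm U=[-1,1]$. With the convention $[f_1,f_0]:=Df_0\,f_1-Df_1\,f_0$, set

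$$
\beta:=\langle p,f_1(x^*)\rangle,\qquad\Sigma:=\{t:\beta(t)=0\},\qquad\lambda:=-\langle p,[f_1,[f_1,f_0]](x^*)\rangle.
$$

**Definition 2.3.** An extremal of such a system is a *Kelley extremal* if $|u^*|<1$ and $\lambda>0$ almost everywhere on $\Sigma$.

No structure is imposed on the closed set $\Sigma$. A variation is now a pair $(y,v)$ with $v\in\mathrm L^\infty$ vanishing outside $\Sigma$ and $\dot y=\nabla_xf(x^*,u^*)y+vf_1(x^*)$. The quadratic form is the usual one:

$$
Q(y,v):=\nabla^2L(e^*)[(y(0),y(T))]^2-\int_0^T\Big(2v\langle p,Df_1(x^*)y\rangle+\nabla_x^2H(z^*,u^*)[y]^2\Big)dt.
$$

Conditions (J), (R) and (N) are read with $v$ in place of $\zeta$.

**Theorem 2.2.** *A Kelley extremal satisfying* (N) *and* (J) *is an $\mathrm L^1_\square$–local solution. Conversely, a Kelley extremal that satisfies* (R) *and is an $\mathrm L^1_\square$–local solution satisfies* (J).

*Proof.* See Appendix B. ∎

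### 2.4. Comments

*Remark 2.1.* (i) The equality case of (J) is included. Minimize $\int_0^T(u^2-x^2+x^3)\,dt$ subject to $\dot x=u\in[-1,1]$ and $x(0)=0$. In Mayer form, $u^*=0$ gives an Alexandrov extremal with $Q=2\int_0^T(\dot y^2-y^2)\,dt$. It is therefore an $\mathrm L^1_\square$–local solution exactly when $T\le\pi/2$. Yet for $T=\pi/2$ the controls $-s\cos t$, $0<s\le1$, have negative cost.

(ii) With finitely many switchings, the bang-bang case of Corollary 2.1 is elementary. It already shows that second-order conditions on switching times, such as those of [1, 18], do not extend to $\mathrm L^1_\square$–local solutions.

*Remark 2.2.* None of the three hypotheses on the extremal can simply be deleted. Take $T=1$, $\mathrm U=[-1,1]$, $p^0=1$ and the zero process.

(i) For $\dot x=u$ and $x(0)=0$, the extremal belongs to neither class. It is optimal for the cost $x(1)^4$ and is not an $\mathrm L^1_\square$–local solution for the cost $x(1)^3$. Thus second-order data do not decide the question for general extremals.

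(ii) For $f=0$, a free initial state and the cost $x(0)^3$, condition (J) holds, while (N) and $\mathrm L^1_\square$–local optimality fail.

(iii) For $\dot x=(u,u^2)$, $x(0)=0$ and $x_2(1)=0$, the zero process is the only admissible one, hence optimal. With the cost $x_2(1)-2x_1(1)^2$ and $p=(0,-1)$, both (R) and (J) fail.

## 3. Spatially heterogeneous dynamics and a counterexample

### 3.1. A second-order complement to the HMP

Replace $f$ in (P) by a dynamics $h$ equal to $h_j$ on each of a family of disjoint open regions. Let $(x^*,u^*)$ be admissible and *regular* in the sense of [7, Definitions 3.1 and 3.2]. This means that there are times $0=\tau_0^*<\dots<\tau_N^*=T$ such that:

- the state lies in a single region, with dynamics $f_k$, on each $(\tau_{k-1}^*,\tau_k^*)$, and its endpoints lie in the first and last of these regions;
- near $x^*(\tau_k^*)$, $0<k<N$, the two consecutive regions are $\{F_k<0\}$ and $\{F_k>0\}$;
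- on both sides of $\tau_k^*$, the velocity component along $\nabla F_k(x^*(\tau_k^*))$ is locally essentially bounded below by a positive constant.

We assume that the $f_k$ and $F_k$ are of class $\mathrm C^2$. The *augmented problem* has states $x_1,\dots,x_N$ on $[0,1]$, controls in $\mathrm U^N$, and a parameter $\tau$ in $\Delta:=\{0=\tau_0\le\dots\le\tau_N=T\}$. It minimizes $\phi(x_1(0),x_N(1))$ subject to
$$\dot x_k=(\tau_k-\tau_{k-1})f_k(x_k,u_k),\qquad g(x_1(0),x_N(1))\in\mathrm S,$$
and to $x_{k+1}(0)-x_k(1)=0$ and $F_k(x_k(1))=0$ for $k<N$. Rescaling each $[\tau_{k-1}^*,\tau_k^*]$ affinely onto $[0,1]$ gives the *augmented process*. By [7, Proposition 3.1], it is an $\mathrm L^1_\square$–local solution whenever $(x^*,u^*)$ is a global solution.

Suppose that $(x^*,u^*)$ satisfies the HMP of [7, Theorem 3.1]. That is, the extremal conditions hold, the Hamiltonian equals a constant $\bar H$, and the costate has jumps
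$$p^+(\tau_k^*)-p^-(\tau_k^*)=\sigma_k\nabla F_k(x^*(\tau_k^*)).$$
Suppose also that, for almost every $t$, $z^*(t)$ is an Alexandrov point for the dynamics in force. Define $W(t)$ from that dynamics.

A variation is now a triple $V=(y,\rho,\zeta)$. The scalar function $\rho$ is constant on each $(\tau_{k-1}^*,\tau_k^*)$ and has zero integral. The function $y$ is absolutely continuous on $[0,T]$ and satisfies
$$\dot y=\nabla_xh(x^*,u^*)y+\rho\,h(x^*,u^*)+b,\qquad(c,b)=W\zeta.$$
The form $Q$ is (2.3) plus

$$
\sum_{k=1}^{N-1}\sigma_k\nabla^2F_k(x^*(\tau_k^*))[y(\tau_k^*)]^2-2\int_0^T\rho\,\langle\nabla_xH(z^*,u^*),y\rangle\,dt.\tag{3.1}
$$

We append to $\Gamma V$ the numbers $\langle\nabla F_k(x^*(\tau_k^*)),y(\tau_k^*)\rangle$ and replace $\mathcal C$ by $\mathcal C\times\{0\}^{N-1}$. Hypothesis (N) now concerns critical variations $(y,\rho,0)$ with $(y,\rho)\ne0$.

**Corollary 3.1.** *In this setting, under* (R) *and* (N), *the augmented process is an $\mathrm L^1_\square$–local solution if and only if* (J) *holds. Under* (R) *alone,* (J) *is necessary for global optimality of $(x^*,u^*)$.*

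*Proof.* The rescaled pieces of $p$ form a costate of the augmented problem. The endpoint multipliers are $\xi$, the vectors $p^+(\tau_k^*)$, the numbers $\sigma_k$, and $(-\bar H,0,\dots,0,\bar H)$. This last vector is orthogonal to the tangent cone of $\Delta$ at $\tau^*$, which is a subspace.

Near $\tau^*$, the maximized Hamiltonian is $\sum_k(\tau_k-\tau_{k-1})M_k(z_k)$, where $M_k$ corresponds to $f_k$. The augmented extremal is thus an Alexandrov extremal. By (2.2), its matrix is block diagonal, with blocks $(\tau_k^*-\tau_{k-1}^*)W$ and zero blocks for the parameter and its costate.

Given a variation $\delta\tau$ of the parameter, set $\rho=(\delta\tau_k-\delta\tau_{k-1})/(\tau_k^*-\tau_{k-1}^*)$ on the $k$th interval and return to the original time. The linearized matching constraints say that $y$ is continuous. The constraints $F_k=0$ and the mixed derivatives in $(\tau,x_k)$ produce (3.1). So (J) and (N) coincide with their augmented versions.

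Finally, an augmented variation can realize any $\delta\tau$ and any matching defects. By (R), the remaining constraints can then be adjusted without changing these. Hence the augmented (R) holds. Apply Theorem 2.1 and [7, Proposition 3.1]. ∎

*Remark 3.1.* Second-order necessary conditions were obtained through augmentation in [8] for the time crisis problem. Corollary 3.1 allows discontinuous dynamics and any compact control set.

For an illustration, take $F=x_1-1+\alpha x_2^2/2$, with $h=(1,u,u^2/2)$ on $\{F<0\}$ and $h=(1,u,u^2/2-1)$ on $\{F>0\}$. Minimize $x_3(2)$ with $x(0)=0$ and $|u|\le1$. The control $u^*=0$ satisfies the HMP for every $\alpha$, with $\sigma_1=-1$. Here $Q=\int_0^2\dot y_2^2\,dt-\alpha y_2(1)^2$, so (J) holds exactly when $\alpha\le1$.

### 3.2. A counterexample

In [7, Proposition 3.1] the sets $A_\varepsilon$ are intervals. In general they cannot contain any interval.

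**Proposition 3.1.** *There is a problem* (P) *with polynomial cost, polynomial control-affine dynamics and a convex compact control set that has an $\mathrm L^1_\square$–local solution with the following properties. Its control is continuous and is the unique maximizer of the Hamiltonian at every time. For every nonempty open interval $I\subset(0,T)$, its cost is lowered by perturbations of the control that are supported in $I$ and arbitrarily small in $\mathrm L^\infty$.*

*Proof.* Let $\psi:[0,1]\to[0,1]$ be continuous and strictly increasing, with $\psi'=0$ almost everywhere. Put $\gamma(s):=(s,s^2,\psi(s))$ and $\mathrm U:=\operatorname{conv}\gamma([0,1])$. Consider

$$
\text{minimize }\ x_3(1)-\Big(x_2(1)-\int_0^1\psi\Big)^2,\qquad\dot x=(1,\ u_3,\ u_2-2x_1u_1+x_1^2),\quad x(0)=0.
$$

We have $H(z,\gamma(s))=p_1+p_2\psi(s)+p_3(s-x_1)^2$. So $u^*(t):=\gamma(t)$, with $p=(0,0,-1)$ and $p^0=1$, gives an extremal with a unique maximizer and zero cost.

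Fix $t\in(0,1)$ with $\psi'(t)=0$. For $z=z^*(t)+\zeta$,

$$
M(z)-p_1-p_2\psi(t)=\max_{s\in[0,1]}\big[p_2(\psi(s)-\psi(t))+p_3(s-x_1)^2\big].
$$

There is $K$ such that $|\psi(s)-\psi(t)|\le K|s-t|$ for all $s$. For small $\zeta$, the bracket is at most $K|\zeta|(|s-x_1|+|\zeta|)-\frac12(s-x_1)^2$. It is therefore negative unless $|s-t|=O(|\zeta|)$, and in that range it is at most $o(|\zeta|^2)$. The choice $s=x_1$ gives a matching lower bound. Hence the maximum is $o(|\zeta|^2)$, and Corollary 2.1 shows that $u^*$ is $\mathrm L^1_\square$–locally optimal.

The Stieltjes measure $m_\psi$ is singular and charges $I$. So some finite union $J\subset I$ of disjoint closed intervals satisfies $\mu(J)<m_\psi(J)^2$. Replace $u^*(t)$ by $\gamma(t+\delta)$ on $J$. This control tends uniformly to $u^*$ as $\delta\to0$. For small $\delta\ne0$, its cost is

$$
\delta^2\mu(J)-\Big(\int_J(\psi(t+\delta)-\psi(t))\,dt\Big)^2=\delta^2\big(\mu(J)-m_\psi(J)^2+o(1)\big)<0.\qquad∎
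$$

## Appendix A. Proof of Theorem 2.1

### A.1. Preliminary estimates

Define
$$E(t,\omega):=H(z^*,u^*)-H(z^*,\omega),\qquad d(t,\omega):=\nabla_zH(z^*,\omega)-\nabla_zH(z^*,u^*).$$
Then $E\ge0$ on $\mathrm U$. Write $d=(d^x,d^p)$, so that $d^p=f(x^*,\omega)-f(x^*,u^*)$.

Let $(x,u)$ solve the state equation, with $u$ valued in a fixed compact set, and put $\delta x:=x-x^*$. As $\|\delta x\|_{\mathrm C}+\|u-u^*\|_{\mathrm L^1}\to0$, we have

$$
\delta\dot x=P\,\delta x+d^p(t,u),\qquad\text{with $P$ bounded and }P\to\nabla_xf(x^*,u^*)\text{ in }\mathrm L^1,\tag{A.1}
$$

and

$$
\begin{aligned}L(e)-L(e^*)={}&\tfrac12\nabla^2L(e^*)[e-e^*]^2+o(\|\delta x\|_{\mathrm C}^2)\\&+\int_0^T\Big(E(t,u)-\langle d^x(t,u),\delta x\rangle-\tfrac12\nabla_x^2H(z^*,u^*)[\delta x]^2\Big)dt.\end{aligned}\tag{A.2}
$$

To obtain (A.2), write $\langle\nabla L(e^*),e-e^*\rangle=-\int_0^T\frac{d}{dt}\langle p,\delta x\rangle\,dt$ and expand $H((x,p),u)$ in $x$. Replacing $u$ by $u^*$ in the Hessian changes it by $o(1)$ in $\mathrm L^1$. Both formulas hold for every extremal.

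Let $G_k$ be the set of times at which $u^*(t)$ is a maximizer, $z^*(t)$ is an Alexandrov point, and the left side of (2.2) is at most $k|\zeta|^2$ for all $|\zeta|\le1$. These measurable sets increase to a set of full measure, and $\|W\|\le2k$ on $G_k$.

For $\omega\in\mathrm U$ and $|\zeta|\le1$, Taylor's formula gives

$$
\big|H(z^*+\zeta,\omega)-H(z^*+\zeta,u^*)+E(t,\omega)-\langle d(t,\omega),\zeta\rangle\big|\le\varpi(|\omega-u^*|)\,|\zeta|^2,\tag{A.3}
$$

where $\varpi$ is a bounded modulus of continuity. Fix $\Lambda\ge k+\sup\varpi+\sup|d|$. On $G_k$ we get $\langle d,\zeta\rangle-E\le\Lambda|\zeta|^2$ for $|\zeta|\le1$. Taking $\zeta=d/(2\Lambda)$ yields

$$
|d(t,\omega)|^2\le4\Lambda E(t,\omega),\qquad t\in G_k,\ \omega\in\mathrm U.\tag{A.4}
$$

### A.2. Proof of Item (i)

Choose $G=G_k$ and $\theta\in(0,1)$ with $\theta\mu(G)>T-\varepsilon$, and set
$$A_j:=\{t\in G:\ jt-\lfloor jt\rfloor\le\theta\}.$$
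Then $\mathbf 1_{A_j}\to\theta\mathbf 1_G$ weakly-$*$ in $\mathrm L^\infty$. We claim that, for all large $j$, the conclusion holds with $A=A_j$ and $\kappa=\eta=1/j$.

Otherwise, along a subsequence, there are admissible pairs $(x_j,u_j)$ satisfying (2.1) with these data and
$$\phi(e_j)<\phi(e^*)+s_j^2/j,\qquad s_j:=\|x_j-x^*\|_{\mathrm C}.$$
Necessarily $s_j>0$. Since $\xi$ is normal to $\mathrm S$,

$$
L(e_j)-L(e^*)\le p^0s_j^2/j.\tag{A.5}
$$

**Step 1: compactness.** Put $E_j:=E(\cdot,u_j)$ and $d_j:=d(\cdot,u_j)$. Both vanish outside $A_j$. By (A.2), (A.4) and (A.5),
$$\int E_j\le s_j\Big(4\Lambda T\int E_j\Big)^{1/2}+O(s_j^2).$$
Hence $\int E_j=O(s_j^2)$ and $\|d_j\|_{\mathrm L^2}=O(s_j)$. By (A.1), the functions $(x_j-x^*)/s_j$ are bounded in $\mathrm H^1$. Along a subsequence,

$$
\frac{x_j-x^*}{s_j}\to y\ \text{ uniformly},\qquad\frac{d_j}{s_j}\rightharpoonup\bar d=(c,b)\ \text{ in }\mathrm L^2,\qquad\frac1{s_j^2}\int E_j\to\mathcal E.
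$$

Here $\|y\|_{\mathrm C}=1$, $\bar d=0$ outside $G$, and $\dot y=\nabla_xf(x^*,u^*)y+b$.

The limit $Dg(e^*)(y(0),y(T))$ of $(g(e_j)-g(e^*))/s_j$ is tangent to $\mathrm S$. Moreover, (A.2) gives $L(e_j)-L(e^*)=O(s_j^2)$, so that
$$0\ge\langle\xi,g(e_j)-g(e^*)\rangle\ge L(e_j)-L(e^*)-p^0s_j^2/j=O(s_j^2).$$
This limit therefore belongs to $\mathcal C$.

**Step 2: the gain due to the grid.** Let $\chi\in\mathrm L^\infty([0,T],\mathbb R^{2n})$. For large $j$, (A.3) gives on $A_j$

$$
\frac{\langle d_j,\chi\rangle}{s_j}-\frac{E_j}{s_j^2}\le\frac{M(z^*+s_j\chi)-H(z^*+s_j\chi,u^*)}{s_j^2}+\varpi(|u_j-u^*|)|\chi|^2.
$$

By (2.2) and dominated convergence, the right side tends to $\frac12W[\chi]^2$ in $\mathrm L^1(G)$. The left side vanishes outside $A_j$. Integrating over $A_j$ and passing to the limit, we obtain

$$
\int_G\langle\bar d,\chi\rangle\,dt-\mathcal E\le\frac\theta2\int_GW[\chi]^2\,dt.
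$$

Take for $\chi$ large multiples of truncations of the projection of $\bar d$ onto $\ker W$. This shows that the projection vanishes. Thus $\bar d=W\zeta$ with $\zeta:=W^+\bar d$, where $W^+$ is the pseudoinverse. Taking next $\chi=\theta^{-1}\zeta\mathbf 1_{\{|\zeta|\le i\}}$ and letting $i\to\infty$ gives

$$
\mathcal E\ge\frac1{2\theta}\int_0^TW[\zeta]^2\,dt.\tag{A.6}
$$

In particular, $(y,\zeta)$ is a critical variation.

**Step 3: conclusion.** Divide (A.2) by $s_j^2$ and use (A.5) and (A.6). In the limit,

$$
0\ge Q(y,\zeta)+\Big(\frac1\theta-1\Big)\int_0^TW[\zeta]^2\,dt.
$$

By (J), both terms vanish. Hence $W\zeta=0$, and $(y,0)$ is critical with $Q(y,0)=0$. Since $\|y\|_{\mathrm C}=1$, this contradicts (N). ∎

### A.3. Proof of Item (ii)

Let $(A_\varepsilon)$ be as in Definition 2.1, and suppose that $Q(V)<0$ for a critical variation $V$.

**Step 1: truncation.** Put $B_k:=G_k\cap A_{1/k}$. Let $\mathcal V_0$ be the space of variations whose $\zeta$ is bounded and vanishes outside some $B_k$.

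Given any variation, replace $\zeta$ by $\zeta\mathbf 1_{B_k\cap\{|\zeta|\le k\}}$ and keep $y(0)$. By dominated convergence, the endpoints and the values of $Q$ converge as $k\to\infty$. The endpoint pairs of elements of $\mathcal V_0$ form a subspace of $\mathbb R^{2n}$, which is closed. We can therefore cancel the endpoint errors using a fixed linear right inverse from this subspace into $\mathcal V_0$.

Thus each variation can be replaced by one in $\mathcal V_0$ with the same endpoints and an arbitrarily close value of $Q$. We may assume that $V\in\mathcal V_0$, and (R) holds with $\mathcal V_0$ in place of $\mathcal V$.

**Step 2: a family of variations.** Choose $V_i^\pm\in\mathcal V_0$ and $\nu_i^\pm\in\mathcal C$ such that $\Gamma V_i^\pm-\nu_i^\pm$ is $\pm$ the $i$th basis vector of $\mathbb R^\ell$. For $a\in\mathbb R^\ell$, with positive and negative parts $a_i^\pm$, set

$$
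V_a=(y_a,\zeta_a):=V+\sum_i(a_i^+V_i^++a_i^-V_i^-),\qquad\nu_a:=\Gamma V+\sum_i(a_i^+\nu_i^++a_i^-\nu_i^-).
$$

Then $\nu_a\in\mathcal C$ and $\Gamma V_a-\nu_a=a$. All the $\zeta_a$ vanish outside a single set $B=B_k$. Fix $r>0$ with $\max_{|a|\le r}Q(V_a)<0$.

**Step 3: realization by controls.** For $s>0$ and $a'\in s\mathbb Z^\ell$, choose a measurable control $u_s^{a'}$ whose value at $t$ maximizes
$$\omega\in\mathrm U\longmapsto H(z^*(t)+s\zeta_{a'}(t),\omega)-s^2|\omega-u^*(t)|.$$
It equals $u^*$ almost everywhere outside $B$. To obtain continuous dependence on $a$, we use a time-dependent rounding:
$$[a]_{s,t}:=\big(s\lfloor a_i/s+t\rfloor\big)_{i\le\ell},\qquad u_{s,a}(t):=u_s^{[a]_{s,t}}(t).$$
For fixed $s$ and $a$, the rounding is constant near $a$ for all but finitely many $t$. Hence $a\mapsto u_{s,a}$ is continuous into $\mathrm L^1$.

Let $s_j\to0$ and $a_j\to a$, and put $u_j:=u_{s_j,a_j}$, $E_j:=E(\cdot,u_j)$ and $d_j:=d(\cdot,u_j)$. We claim that, boundedly and almost everywhere,

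$$
u_j\to u^*,\qquad d_j/s_j\to W\zeta_a,\qquad E_j/s_j^2\to\tfrac12W[\zeta_a]^2.\tag{A.7}
$$

Fix $t\in B$. The vectors $\zeta_j:=\zeta_{[a_j]_{s_j,t}}(t)$ tend to $\zeta_a(t)$ and are bounded uniformly in $t$. Comparing $u_j$ with $u^*$ in the maximization, (A.3) gives
$$E_j\le s_j|\zeta_j||d_j|+\Lambda s_j^2|\zeta_j|^2.$$
Together with (A.4), this proves the uniform bounds. Next, Item 2 of Definition 2.2 gives, for every $r'>0$,

$$
\big[M(z^*+s_j\zeta_j)-H(z^*+s_j\zeta_j,u_j)\big]+s_j^2|u_j-u^*|\le s_j^2r'+o(s_j^2).
$$

Both terms on the left are nonnegative, so both are $o(s_j^2)$. In particular, $u_j(t)\to u^*(t)$.

Let $(\bar d,\bar E)$ be a cluster point of $(d_j/s_j,E_j/s_j^2)$ at $t$. From $H\le M$, (2.2) and (A.3), we get
$$\langle\bar d,\chi\rangle-\bar E\le\tfrac12W[\chi]^2\qquad\text{for all }\chi\in\mathbb R^{2n}.$$
Since the bracket above is $o(s_j^2)$, equality holds at $\chi=\zeta_a(t)$. Differentiating in $\chi$ at that point gives $\bar d=W\zeta_a$, and then $\bar E=\frac12W[\zeta_a]^2$. This proves (A.7).

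Let $x_{s,a}$ be the trajectory of $u_{s,a}$ starting from $x^*(0)+sy_a(0)$. By Gronwall's lemma, it exists on $[0,T]$ for small $s$ and depends continuously on $a$. The sequences in (A.7) were arbitrary. Hence (A.1) and (A.2) give, uniformly for $|a|\le r$ as $s\to0$,

$$
\|u_{s,a}-u^*\|_{\mathrm L^1}\to0,\qquad\Big\|\frac{x_{s,a}-x^*}s-y_a\Big\|_{\mathrm C}\to0,\qquad\frac{L(e_{s,a})-L(e^*)}{s^2}\to\tfrac12Q(V_a).\tag{A.8}
$$

**Step 4: the endpoint constraint.** The continuous maps
$$\Psi_s(a):=\frac{g(e_{s,a})-g(e^*)}s-\nu_a$$
converge uniformly to the identity on $\{|a|\le r\}$. For small $s$, Brouwer's theorem applied to $a\mapsto a-\Psi_s(a)$ gives a zero $a=a(s)$ of $\Psi_s$.

At this zero, $g(e_{s,a})=g(e^*)+s\nu_a$. For small $s$ this point lies in $\mathrm S$, because $\mathrm S$ is a polyhedron and $\nu_a$ is a bounded tangent vector. Since $\langle\xi,\nu_a\rangle=0$,
$$p^0\big(\phi(e_{s,a})-\phi(e^*)\big)=L(e_{s,a})-L(e^*)<0.$$
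As $B\subset A_{1/k}$, this contradicts $\mathrm L^1_{A_{1/k}}$–local optimality. ∎

## Appendix B. Proof of Theorem 2.2

### B.1. Necessity

Follow Section A.3 with
$$B_k:=\Sigma\cap\{|u^*|\le1-1/k\}\cap A_{1/k}.$$
Steps 1, 2 and 4 are unchanged, with $v$ in place of $\zeta$. In Step 3, take $u_{s,a}:=u^*+sv_a$, which has values in $\mathrm U$ for small $s$. Then $E=0$ and $d=sv_a(Df_1(x^*)^\top p,f_1(x^*))$. So (A.8) follows directly from (A.1) and (A.2). ∎

### B.2. Sufficiency

**Step 1: the Goh transformation.** Let $\Phi_w$ be the local flow of $f_1$, and set $F(x,w):=D\Phi_w(x)^{-1}f_0(\Phi_w(x))$. At $w=0$ we have $\partial_wF=[f_1,f_0]$ and $\partial_w^2F=[f_1,[f_1,f_0]]$.

For a solution $(x,u)$ of the state equation close to $(x^*,u^*)$ in $\mathrm C\times\mathrm L^1$, put
$$w(t):=\int_0^t(u-u^*),\qquad\tilde x:=\Phi_{-w}(x).$$
Then $w$ is uniformly small, and $\dot{\tilde x}=F(\tilde x,w)+u^*f_1(\tilde x)$. Introduce
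$$\tilde H(t,x,w):=\langle p(t),F(x,w)+u^*(t)f_1(x)\rangle,\qquad\tilde L(x_0,x_1,w_T):=L(x_0,\Phi_{w_T}(x_1)).$$

For $X=(q_0,w,w_T)$ in the Hilbert space $\mathbb E:=\mathbb R^n\times\mathrm L^2\times\mathbb R$, let $q$ solve
$$\dot q=\nabla_xf(x^*,u^*)q+w[f_1,f_0](x^*),\qquad q(0)=q_0.$$
With Hessians evaluated along the reference process, define

$$
\begin{aligned}\Omega(X)&:=\nabla^2\tilde L[(q_0,q(T),w_T)]^2-\int_0^T\nabla^2_{(x,w)}\tilde H[(q,w)]^2\,dt,\\ \Gamma X&:=Dg(e^*)\big(q_0,\ q(T)+w_Tf_1(x^*(T))\big).\end{aligned}
$$

To the process $(x,u)$ we associate $X=(x(0)-x^*(0),w,w(T))$. Gronwall's lemma gives $\|\tilde x-x^*-q\|_{\mathrm C}=o(\|X\|)$. Expand $\tilde L$ and $\tilde H$ as in the proof of (A.2). Since $\dot\beta=-\langle p,[f_1,f_0](x^*)\rangle$, the first-order terms in $w$ add up to
$$-\beta(T)w(T)+\int_0^T\dot\beta w\,dt=-\int_0^T\beta(u-u^*)\,dt.$$
Therefore

$$
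\begin{aligned}L(e)-L(e^*)&=-\int_0^T\beta(u-u^*)\,dt+\tfrac12\Omega(X)+o(\|X\|^2),\\ g(e)-g(e^*)&=\Gamma X+o(\|X\|).\end{aligned}\tag{B.1}
$$

For a variation $(y,v)$, let $X(y,v):=(y(0),\int_0^\cdot v,\int_0^Tv)$. Compare (B.1) with (A.1) and (A.2) along the controls $u^*+sv$ and the initial states $x^*(0)+sy(0)$. None of these formulas requires $u\in\mathrm U$. We obtain $\Omega(X(y,v))=Q(y,v)$ and $\Gamma X(y,v)=\Gamma(y,v)$.

**Step 2: the zeros of $\Omega$.** For a compact set $K\subset\Sigma$, let $\mathbb E_K$ be the closure of the set of $X(y,v)$ with $v=0$ outside $K$. Put $\mathcal C_K:=\{X\in\mathbb E_K:\Gamma X\in\mathcal C\}$. By (J) and the endpoint correction of Section A.3, Step 1, we have $\Omega\ge0$ on $\mathcal C_K$.

Fix $\varepsilon>0$ and a compact set $K\subset\Sigma\cap\{\lambda>0\}$ with $\mu(\Sigma\setminus K)<\varepsilon/3$. Choose $\lambda_0>0$ with $\lambda>\lambda_0$ on $K$.

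The map $X\mapsto q$ is compact into $\mathrm C$, so $\Omega(X)-\int\lambda w^2$ is weakly sequentially continuous. The compact set $\{\lambda\le\lambda_0\}$ meets only finitely many components of $[0,T]\setminus K$. For $X\in\mathbb E_K$, the function $w$ is constant on each of them. Hence, on $\mathbb E_K$,

$$
\Omega(X)=\|X\|_*^2+\Omega_0(X),\qquad\|X\|_*^2:=|q_0|^2+w_T^2+\int_0^T\max(\lambda,\lambda_0)w^2\,dt,\tag{B.2}
$$

where $\|\cdot\|_*$ is an equivalent norm and $\Omega_0$ is weakly sequentially continuous. In particular, the restriction of $\Omega$ to any closed subspace of $\mathbb E_K$ has a finite-dimensional kernel as a bilinear form.

Suppose that $X\in\mathcal C_K$ and $\Omega(X)=0$. Then $\Gamma X$ lies in the relative interior of a face $\mathcal C'$ of $\mathcal C$. So $X$ is a local minimizer of $\Omega$ on $\mathbb E_K\cap\Gamma^{-1}(\operatorname{span}\mathcal C')$, and it belongs to the kernel of that restriction. There are finitely many faces. Thus all zeros of $\Omega$ in $\mathcal C_K$ lie in a finite-dimensional subspace $Z$.

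**Step 3: removal of the zeros.** Extend $w$ by $0$ for $t<0$ and by $w_T$ for $t>T$. Let $X'$ be the distributional derivative of this extension.

If some $X\in Z$ has $X'\ne0$, take an open interval of length less than $\varepsilon/(3\dim Z)$ that meets the support of $X'$. The elements of $Z$ whose derivative vanishes on this interval form a proper subspace. Repeat the operation on that subspace. After at most $\dim Z$ steps, we obtain an open set $O$ with $\mu(O)<\varepsilon/3$ such that
$$X\in Z\ \text{ and }\ X'=0\text{ on }O\quad\Longrightarrow\quad X=(q_0,0,0).$$

Put $K_1:=K\setminus O$. Every $X\in\mathbb E_{K_1}$ has $X'=0$ on $O$. By (N), it follows that $\Omega>0$ on $\mathcal C_{K_1}\setminus\{0\}$.

**Step 4: conclusion.** Choose $\delta>0$ such that $K_2:=\{|\beta|\ge\delta\}$ misses less than $\varepsilon/3$ of $[0,T]\setminus\Sigma$ in measure. Then $A:=K_1\cup K_2$ satisfies $\mu(A)>T-\varepsilon$.

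Suppose that admissible pairs $(x_j,u_j)$ converge to $(x^*,u^*)$ in $\mathrm C\times\mathrm L^1$, with $u_j=u^*$ outside $A$ and $\phi(e_j)<\phi(e^*)$. Let $X_j\in\mathbb E$ be the associated elements, and let $s_j:=\|X_j\|>0$.

We have $L(e_j)\le L(e^*)$, and the maximization condition gives $-\beta(u_j-u^*)=|\beta||u_j-u^*|$. By (B.1),
$$\delta\int_{K_2}|u_j-u^*|\,dt=O(s_j^2),\qquad\limsup\Omega(X_j/s_j)\le0.$$
Discarding the contribution of $K_2$, we can write $X_j/s_j=Y_j+o(1)$ with
$$Y_j\in\mathbb E_{K_1},\qquad\|Y_j\|\to1,\qquad\limsup\Omega(Y_j)\le0.$$

Pass to a subsequence with $Y_j\rightharpoonup Y$. As in Section A.2, Step 1, we have $\Gamma Y\in\mathcal C$. By (B.2), $\Omega(Y)\le0$, so $Y=0$ by Step 3. Then $\Omega_0(Y_j)\to0$, and (B.2) forces $\|Y_j\|_*\to0$. This contradicts $\|Y_j\|\to1$.

Thus $(x^*,u^*)$ is an $\mathrm L^1_A$–local solution. Since $\varepsilon$ was arbitrary, it is an $\mathrm L^1_\square$–local solution. ∎
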